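# Minimax corrections of difference vectors in the limited-memory BNS method for non-quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan proved that, for a strictly convex quadratic function, the conjugacy correction of the newest difference vectors gives the most accurate inverse Hessian approximation within a family of corrected BFGS updates. We extend this result to functions whose curvature stays within a given factor of an unknown positive definite matrix. The error of an update is compared with that of the ideal update, which knows this matrix.

Suppose that the stored $N\times m$ difference matrices have a nonsingular product $S^TY$, symmetric or not, and that $N\ge 2m$. We find the unique update that minimizes the worst-case excess of the log-determinant error among all symmetric positive definite matrices. It is a BNS update with corrected vectors, it is obtained from a convex problem whose size does not depend on $N$, and it reduces to the Vlček–Lukšan update for the class of quadratic functions. Under a bound on the spectrum, it is also optimal among corrected updates in the weighted Frobenius norm, up to a factor that tends to one as the minimax value tends to zero. If spectral bounds are known and $N\ge4m$, we obtain a minimax corrected update for linearly dependent steps as well.

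**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, block BFGS update, conjugate directions, minimax regret, determinant maximization

## 1 Introduction

This paper concerns the choice of the variable metric (VM) matrix in limited-memory methods for the problem

$$\min f(x):\ x\in\mathcal R^N,$$

where $f$ is strongly convex with a Lipschitz gradient. Such a method knows its latest iterates $x_0,\dots,x_m$, the values $f_i=f(x_i)$ and the gradients $g_i=\nabla f(x_i)$. From these data it builds a symmetric positive definite (SPD) matrix $H$ and takes the direction $-Hg_m$. We write

$$s_i=x_i-x_{i-1},\quad y_i=g_i-g_{i-1},\quad S=[s_1,\dots,s_m],\quad Y=[y_1,\dots,y_m],\quad A=S^TY .$$

The BNS method [4] obtains $H$ by $m$ BFGS updates of $\zeta I$, where $\zeta>0$ is given. Vlček and Lukšan [18] first correct the difference vectors, which leads to matrices of the form

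$$SMS^T+\zeta(I-SK^TY^T)(I-YKS^T).\tag{1.1}$$

Their main result [18, Theorem 3.1] assumes that $f$ is quadratic with an SPD Hessian $G$ and that the steps are linearly independent. The older vectors have already been made conjugate, and the newest pair is corrected by linear combinations of the older ones, with equal coefficients for $s_m$ and $y_m$. The theorem states that the coefficients which restore conjugacy give the quasi-Newton conditions (QNC) $HY=S$ and minimize

$$\|G^{1/2}HG^{1/2}-I\|_F.\tag{1.2}$$

Results of this kind for the block BFGS update appear in [19], and the effect of orthogonalizing the steps is studied in [9]. These optimality and error reduction results again require $Y=GS$. The block method of [7] and the optimal curvature pairs of [11] use products with the Hessian.

For a general function the matrix $A$ is not symmetric, and then no symmetric $H$ satisfies all QNC [14]. The known remedies perturb the data [14], modify the block formula [12, 19], select the conditions to be imposed [8], or minimize or penalize their violation [1, 15, 20]. To our knowledge, none of them has been shown to be best possible as an approximation of the curvature of a non-quadratic function.

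We determine such a best update. Let the curvature of $f$ lie between $e^{-\eta}G$ and $e^{\eta}G$, where $G$ is unknown; the value $\eta=0$ gives the setting of [18]. For $\eta>0$ the data need not determine $GS$, so one cannot expect a single matrix to be best for every $G$. In the spirit of optimal recovery [13], we therefore minimize the worst-case *regret*. This is the excess of the error over that of the best corrected update for the given $G$. Besides (1.2) we use the measure of Byrd and Nocedal [3], see also [6],

$$\psi(H,G)=\varphi(G^{1/2}HG^{1/2}),\qquad \varphi(W)=\operatorname{Tr}(W^{-1}-I)+\ln\det W.\tag{1.3}$$

It is nonnegative, vanishes only for $H=G^{-1}$, and agrees to second order with half the square of (1.2).

In Section 2 we compute the regret of an arbitrary corrected update. Section 3 assumes that $A$ is nonsingular and $N\ge2m$. It contains the main result, Theorem 3.1, which gives the exact minimax regret for (1.3) and the unique optimal SPD matrix. The same section treats the norm (1.2), the loss caused by imposing all QNC, and the case of unknown $\eta$. In Section 4 we allow dependent steps, given spectral bounds on $G$ and $N\ge 4m$. Like the theorem they extend, our results concern the accuracy of one VM matrix. We make no claim about iteration counts and report no numerical experiments.

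## 2 Error of a corrected VM matrix

In this section $S$ has linearly independent columns, and $V$ is a matrix whose columns form an orthonormal basis of $\ker S^T$. We call the elements of

$$\mathcal H=\{H \text{ SPD}:\ V^THV=\zeta I\}$$

*corrected updates*. This set contains every SPD matrix (1.1). A BFGS update whose step vector lies in the range of $S$ does not change $V^THV$. Hence $\mathcal H$ also contains the result of any sequence of such updates of $\zeta I$, with arbitrary gradient differences that satisfy the curvature condition. In particular, it contains all matrices compared in [18, Theorem 3.1].

For an $N\times m$ matrix $U$ with $S^TU=I$ and an SPD matrix $M$ we set

$$H(U,M)=SMS^T+\zeta(I-SU^T)(I-US^T),\qquad T=[U,V].\tag{2.1}$$

The matrix $T$ is nonsingular, since the block rows $S^T$ and $V^T(I-US^T)$ form its inverse.

**Lemma 2.1.** *We have $T^TH(U,M)T=\operatorname{diag}[M,\zeta I]$, and $\mathcal H$ is the set of all matrices $H(U,M)$.*

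**Proof.** The identity follows from $S^TU=I$, $S^TV=0$ and $V^TV=I$, and it shows that $H(U,M)\in\mathcal H$. Conversely, for $H\in\mathcal H$ put $M=(S^TH^{-1}S)^{-1}$ and $U=H^{-1}SM$. Then $S^TU=I$, $U^THU=M$ and $V^THU=0$, so $H=H(U,M)$. □

For an SPD matrix $G$ we define the *ideal update*

$$H_G=H\big(GS(S^TGS)^{-1},\,(S^TGS)^{-1}\big).$$

It is the block BFGS update of $\zeta I$ with the exact products $GS$. By the last proof it is the only $H\in\mathcal H$ with $HGS=S$. The regrets of an arbitrary SPD matrix $H$ are

$$\rho(H,G)=\psi(H,G)-\psi(H_G,G),$$

$$\rho_F(H,G)=\|G^{1/2}HG^{1/2}-I\|_F^2-\|G^{1/2}H_GG^{1/2}-I\|_F^2 .$$

**Lemma 2.2.** *Fix $U$ with $S^TU=I$. The formula*

$$G=T\Phi^T\Phi T^T,\qquad \Phi=\begin{bmatrix}X^{1/2}&ED^{1/2}\\0&D^{1/2}\end{bmatrix},\tag{2.2}$$

*is a one-to-one correspondence between SPD matrices $G$ and triples $(X,E,D)$, where $X$ and $D$ are SPD of orders $m$ and $N-m$, and $E$ is any $m\times(N-m)$ matrix. Here $X=S^TGS$ and*

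$$T^TG^{-1}T=\begin{bmatrix}Z&-X^{-1/2}ED^{-1/2}\\-D^{-1/2}E^TX^{-1/2}&D^{-1}\end{bmatrix},\qquad Z=X^{-1/2}(I+EE^T)X^{-1/2}.\tag{2.3}$$

*For any symmetric $H$, the matrix $G^{1/2}HG^{1/2}$ is orthogonally similar to $W=\Phi T^THT\Phi^T$.*

**Proof.** The matrix $\Phi^T\Phi$ has leading block $X$ and off-diagonal block $X^{1/2}ED^{1/2}$, and the Schur complement of $X$ in it is $D$. Thus each SPD matrix $T^{-1}GT^{-T}$ arises from exactly one triple, and its leading block is $S^TGS$. Relation (2.3) follows from

$$T^TG^{-1}T=\Phi^{-1}\Phi^{-T},\qquad \Phi^{-1}=\begin{bmatrix}X^{-1/2}&-X^{-1/2}E\\0&D^{-1/2}\end{bmatrix}.$$

Finally, $\Phi T^TG^{-1/2}$ is orthogonal by (2.2). □

**Lemma 2.3.** *Let $H=H(U,M)$, let $G$ be given by (2.2), and put $\Omega=X^{1/2}MX^{1/2}$ and $C=\zeta D$. Then $G^{1/2}H_GG^{1/2}$ is orthogonally similar to $\operatorname{diag}[I,C]$, and*

$$W=\begin{bmatrix}I&E\\0&I\end{bmatrix}\begin{bmatrix}\Omega&0\\0&C\end{bmatrix}\begin{bmatrix}I&0\\E^T&I\end{bmatrix}=\begin{bmatrix}\Omega+ECE^T&EC\\CE^T&C\end{bmatrix},\tag{2.4}$$

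$$\rho(H,G)=\varphi(\Omega)+\operatorname{Tr}(\Omega^{-1}EE^T)=\operatorname{Tr}(M^{-1}Z)+\ln\det(MX)-m,\tag{2.5}$$

$$\rho_F(H,G)=\|\Omega-I+ECE^T\|_F^2+2\|EC\|_F^2.\tag{2.6}$$

**Proof.** Lemmas 2.1 and 2.2 give (2.4). The matrices $X$ and $D=(V^TG^{-1}V)^{-1}$ do not depend on $U$. For $U=GSX^{-1}$ and $M=X^{-1}$ we get $Z=U^TG^{-1}U=X^{-1}$, hence $E=0$ and $\Omega=I$. This proves the assertion about $H_G$, and (2.6) follows.

By (2.4), $\det W=\det\Omega\det C$ and $\operatorname{Tr}W^{-1}=\operatorname{Tr}(\Omega^{-1}(I+EE^T))+\operatorname{Tr}C^{-1}$. Together with (2.3), this gives (2.5). □

For $m=1$, a decomposition equivalent to (2.5) occurs in the proof of [11, Lemma 2]. The following elementary consequence justifies the use of $H_G$ as the benchmark.

**Corollary 2.1.** *The matrix $H_G$ minimizes $\|G^{1/2}HG^{1/2}-I\|$ over $\mathcal H$ for every unitarily invariant norm. It is the unique minimizer over $\mathcal H$ of (1.2) and of (1.3).*

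**Proof.** By (2.4), $\operatorname{diag}[0,C-I]$ is obtained by multiplying $W-I$ on both sides by an orthogonal projector, which cannot increase the norm. Expressions (2.5) and (2.6) are nonnegative and vanish only if $E=0$ and $\Omega=I$. In that case $M=X^{-1}$, and (2.2) gives $GS=UX$, so $H=H_G$. □

If $Y=GS$, the conjugacy correction of [18] produces a matrix in $\mathcal H$ with $HY=S$, that is, $H_G$. Thus the corollary contains the minimization statement of [18, Theorem 3.1].

## 3 Method for non-quadratic functions

In Section 3.1 we describe all matrices $G$ that agree with the data. The optimal update is derived in Section 3.2 and examined in the norm (1.2) in Section 3.3. In Section 3.4 we estimate its regret and remove the need to know $\eta$. Section 3.5 describes the computation.

### 3.1 Admissible matrices

Let $\eta\ge0$. We call an SPD matrix $G$ *admissible*, and write $G\in\mathcal G_\eta$, if there is a differentiable function $f$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$, $0\le i\le m$, such that

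$$f(x)-\tfrac12e^{-\eta}x^TGx\quad\text{and}\quad \tfrac12e^{\eta}x^TGx-f(x)\quad\text{are convex.}\tag{3.1}$$

For twice differentiable $f$, condition (3.1) means $e^{-\eta}G\preceq\nabla^2f\preceq e^{\eta}G$. For $\eta=0$ it means that $f$ is quadratic with Hessian $G$. The sets $\mathcal G_\eta$ increase with $\eta$, and for data from a strongly convex function with a Lipschitz gradient they are nonempty once $\eta$ is large enough.

For $0\le i<j\le m$, let $c_{ij}\in\mathcal R^m$ have ones in positions $i+1,\dots,j$ and zeros elsewhere. Then $x_j-x_i=Sc_{ij}$ and $g_j-g_i=Yc_{ij}$. Put

$$\tau_{ij}=f_j-f_i-\tfrac12(g_i+g_j)^T(x_j-x_i),\qquad \beta_{ij}=2\,c_{ij}^TAc_{ij}\cosh\eta-4|\tau_{ij}|\sinh\eta .$$

If $\mathcal G_0\neq\emptyset$, then all $\tau_{ij}$ vanish.

**Lemma 3.1.** *Let $\eta>0$, or let $\eta=0$ and all $\tau_{ij}=0$. For arbitrary $S$ and $Y$, an SPD matrix $G$ is admissible if and only if*

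$$c_{ij}^T\big(S^TGS+Y^TG^{-1}Y\big)c_{ij}\le\beta_{ij},\qquad 0\le i<j\le m.\tag{3.2}$$

**Proof.** By the substitution $x\mapsto G^{1/2}x$ we may assume $G=I$. We use the interpolation theorem of Taylor, Hendrickx and Glineur [16, Theorem 4]. For $0\le\mu<L<\infty$, it states that the data come from a $\mu$-strongly convex function with an $L$-Lipschitz gradient if and only if

$$f_j-f_i-g_i^Ts\ \ge\ \frac{|y|^2+\mu L|s|^2-2\mu\, s^Ty}{2(L-\mu)},\qquad s=x_j-x_i,\quad y=g_j-g_i,$$

for all ordered pairs $(i,j)$. For the two orders of a pair $i<j$, the left side equals $s^Ty/2\pm\tau_{ij}$. With $\mu=e^{-\eta}$ and $L=e^\eta$, the two inequalities become $|s|^2+|y|^2\le 2s^Ty\cosh\eta\pm4\tau_{ij}\sinh\eta$, which is (3.2).

For $\eta=0$, condition (3.2) says $Y=GS$. This is clearly necessary. It is also sufficient, because the quadratic function with Hessian $G$ that fits $f_0,g_0$ then fits all gradients, and it fits all values since $\tau_{0j}=0$. □

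Admissibility requires only local information about $f$. Let $\eta>0$, normalize $G=I$, and suppose that $e^{-\eta}I\preceq\nabla^2f\preceq e^\eta I$ on a convex set containing the balls with diameters $[x_i,x_j]$. On this set the gradient of $h=f-\frac12|x|^2\cosh\eta$ has Lipschitz constant $\sinh\eta$. Compare the upper quadratic bound for $h$ centered at $x_i$ with the lower one centered at $x_j$, at the point

$$\frac{x_i+x_j}{2}+\frac{\nabla h(x_j)-\nabla h(x_i)}{2\sinh\eta}$$

of the corresponding ball. Doing this for both orders of the pair gives (3.2). Hence, near a nondegenerate minimizer of a function with a Lipschitz Hessian, $G=\nabla^2f(x_m)$ is admissible with $\eta=O(\max_i|x_i-x_m|)$.

In the rest of Section 3, $A$ is nonsingular and $U=YA^{-1}$, so that $S^TU=I$. Let $\mathcal K_\eta$ be the set of pairs $(X,Z)$ of symmetric $m\times m$ matrices with

$$\begin{bmatrix}X&I\\I&Z\end{bmatrix}\succeq0,\qquad c_{ij}^T(X+A^TZA)c_{ij}\le\beta_{ij},\quad 0\le i<j\le m.\tag{3.3}$$

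**Lemma 3.2.** *Let $A$ be nonsingular and let the assumption of Lemma 3.1 hold. Then $\mathcal K_\eta$ is a convex compact set of pairs of SPD matrices. The matrix (2.2) is admissible if and only if $(X,Z)\in\mathcal K_\eta$, with $Z$ from (2.3). If $N\ge2m$, every pair in $\mathcal K_\eta$ arises in this way, and $D$ can be prescribed arbitrarily.*

**Proof.** The first condition in (3.3) is equivalent to $X\succ0$ and $Z\succeq X^{-1}$. The set is closed and convex. The constraints with $j=i+1$ bound the diagonals of $X$ and $A^TZA$, so it is also bounded.

Every pair given by (2.3) has $Z\succeq X^{-1}$, and $Y^TG^{-1}Y=A^TZA$. The second assertion therefore follows from Lemma 3.1. If $N-m\ge m$, the positive semidefinite matrix $X^{1/2}ZX^{1/2}-I$ can be written as $EE^T$ with $E$ of size $m\times(N-m)$. This proves the last assertion. □

### 3.2 VM update derived from determinant maximization

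If $\mathcal G_\eta\ne\emptyset$, then by Lemma 3.2 and strict concavity the problem

$$R_\eta=\max\{\ln\det X+\ln\det Z:\ (X,Z)\in\mathcal K_\eta\}\tag{3.4}$$

has a unique solution $(X_*,Z_*)$. Since $Z_*\succeq X_*^{-1}$, we have $R_\eta\ge0$. We define

$$H_*=H(U,Z_*)=SZ_*S^T+\zeta(I-SA^{-T}Y^T)(I-YA^{-1}S^T).\tag{3.5}$$

If $Z_*=FF^T$ with $F$ square, the corrected vectors $\tilde S=SF$ and $\tilde Y=YA^{-1}F^{-T}$ satisfy $\tilde S^T\tilde Y=I$, and

$$H_*=\tilde S\tilde S^T+\zeta(I-\tilde S\tilde Y^T)(I-\tilde Y\tilde S^T),\qquad H_*\tilde Y=\tilde S.$$

Thus $H_*$ is the BNS matrix of the corrected vectors, and it satisfies all their QNC.

**Theorem 3.1.** *Let $A$ be nonsingular, $N\ge2m$, $\eta\ge0$ and $\mathcal G_\eta\neq\emptyset$. Then*

$$\max_{G\in\mathcal G_\eta}\rho(H_*,G)=R_\eta,\tag{3.6}$$

*and every SPD matrix $H$ of order $N$ satisfies*

$$\sup_{G\in\mathcal G_\eta}\rho(H,G)\ \ge\ R_\eta+\psi(H,H_*^{-1}).\tag{3.7}$$

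*Hence $H_*$ is the unique SPD matrix that minimizes the worst-case regret. If $\eta=0$, then $R_\eta=0$, $H_*Y=S$, and $H_*=H_G$ for every admissible $G$.*

**Proof.** Let $G\in\mathcal G_\eta$ and let $(X,Z)\in\mathcal K_\eta$ be its pair. At $(X_*,Z_*)$, the derivative of the objective of (3.4) in the direction $(X-X_*,Z-Z_*)$ is nonpositive. This means

$$\operatorname{Tr}(X_*^{-1}X)+\operatorname{Tr}(Z_*^{-1}Z)\le2m.\tag{3.8}$$

Using (2.5), (3.8) and $\ln t\le t-1$, we obtain

$$\begin{aligned}\rho(H_*,G)&=\operatorname{Tr}(Z_*^{-1}Z)+\ln\det(Z_*X)-m\\&\le R_\eta+m-\operatorname{Tr}(X_*^{-1}X)+\ln\det(X_*^{-1}X)\ \le\ R_\eta .\end{aligned}\tag{3.9}$$

For the lower bound, choose an $m\times(N-m)$ matrix $E_*$ with

$$I+E_*E_*^T=X_*^{1/2}Z_*X_*^{1/2}.\tag{3.10}$$

Let $G_\pm$ correspond to the triples $(X_*,\pm E_*,\zeta^{-1}I)$. Both matrices are admissible by Lemma 3.2. For both we have $C=I$, so $H_{G_\pm}=G_\pm^{-1}$ by Lemma 2.3, and $\rho(H,G_\pm)=\psi(H,G_\pm)$.

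The off-diagonal blocks in (2.3) have opposite signs for $G_+$ and $G_-$. Lemma 2.1 and (2.4) therefore give

$$\tfrac12(G_+^{-1}+G_-^{-1})=H_*,\qquad \ln\det(H_*G_\pm)=\ln\det(Z_*X_*)=R_\eta .$$

Consequently, for every SPD matrix $H$,

$$\tfrac12\big(\rho(H,G_+)+\rho(H,G_-)\big)=\operatorname{Tr}(H^{-1}H_*)+\ln\det(HH_*^{-1})+R_\eta-N=R_\eta+\psi(H,H_*^{-1}).\tag{3.11}$$

This proves (3.7) and, together with (3.9), also (3.6). Uniqueness follows because $\psi(H,H_*^{-1})>0$ for $H\ne H_*$.

If $\eta=0$, every admissible $G$ satisfies $GS=Y$, so its pair is $(A,A^{-1})$. Then $\mathcal K_0$ consists of this pair alone, which gives the last assertion. □

The passage from (3.8) to (3.9) follows the argument used in the equivalence theorem for D-optimal designs [10]. The matrices $G_\pm$ do not depend on $H$, so (3.11) shows that a randomized choice of $H$ cannot lower the worst-case expected regret either.

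For $m=1$ and $b=s_1^Ty_1$, the solution of (3.4) is $X_*=b^2Z_*=\beta_{01}/2$. Hence

$$H_*y_1=\big(\cosh\eta-2|\tau_{01}|\,b^{-1}\sinh\eta\big)\,s_1 .$$

Scalings of the QNC that use function values go back to Biggs [2], with a different factor.

### 3.3 Optimality in the weighted Frobenius norm

Unlike (2.5), the regret (2.6) depends on $C$. For $\gamma\ge1$, let $\mathcal G_{\eta,\gamma}$ be the set of $G\in\mathcal G_\eta$ such that the eigenvalues of $H_GG$ do not exceed $\gamma$. This is equivalent to $C\preceq\gamma I$, and it holds whenever $\zeta\|G\|_2\le\gamma$. Put

$$r_F(H)=\sup\{\rho_F(H,G):\ G\in\mathcal G_{\eta,\gamma}\}.$$

Part (a) below shows that, when $R_\eta>0$, such a restriction is needed for a corrected update to have a finite worst-case regret.

**Theorem 3.2.** *Let the assumptions of Theorem 3.1 hold, $\gamma\ge1$ and $a=\sqrt{2R_\eta}$.*

*(a) Every $H\in\mathcal H$ has $r_F(H)\ge\gamma^2a^2$. Every SPD matrix $H$ has $r_F(H)\ge a^2/(1+a)^2$.*

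*(b) If $a<1$, then*
$$r_F(H_*)\le\gamma^2a^2\Big(\frac{1+a/2}{1-a}\Big)^2 .$$

*(c) For every $H\in\mathcal H$ we have $r_F(H(U,U^THU))\le r_F(H)$. This remains true if $\rho_F$ is defined by any other unitarily invariant norm.*

**Proof.** (a) Let $H\in\mathcal H$. The triples $(X_*,\pm E_*,\gamma\zeta^{-1}I)$ define two matrices in $\mathcal G_{\eta,\gamma}$. For them, $W=\Phi T^THT\Phi^T$ has the trailing block $C=\gamma I$ and the off-diagonal block $B\pm\gamma E_*$, where $B=(\gamma/\zeta)^{1/2}X_*^{1/2}U^THV$. Thus $\rho_F\ge2\|B\pm\gamma E_*\|_F^2$. Averaging over the sign and using (3.10), we get

$$r_F(H)\ge2\gamma^2\|E_*\|_F^2\ge2\gamma^2\ln\det(I+E_*E_*^T)=\gamma^2a^2 .$$

Next, for a number $\omega>0$ we have $\varphi(\omega)=\int_1^\omega(t-1)t^{-2}dt$, and so

$$\frac{(\omega-1)^2}{2\max(1,\omega)^2}\le\varphi(\omega)\le\frac{(\omega-1)^2}{2\min(1,\omega)^2}.\tag{3.12}$$

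Let $H$ be any SPD matrix. By (3.11), one of the matrices $G_\pm\in\mathcal G_{\eta,\gamma}$ has $\psi(H,G)\ge a^2/2$. For this matrix $\rho_F(H,G)=\varepsilon^2$, where $\varepsilon$ is the value (1.2). If $\varepsilon<1$, all eigenvalues of $HG$ are at least $1-\varepsilon$, and (3.12) gives $a\le\varepsilon/(1-\varepsilon)$. Hence $\varepsilon\ge a/(1+a)$, which also holds trivially if $\varepsilon\ge1$.

(b) Let $G\in\mathcal G_{\eta,\gamma}$ and apply Lemma 2.3 with $M=Z_*$. Put $p=\varphi(\Omega)$ and $q=\operatorname{Tr}(\Omega^{-1}EE^T)$. These numbers are nonnegative, and $p+q\le a^2/2$ by (3.6).

By (3.12), each eigenvalue $\omega>1$ of $\Omega$ satisfies $1-1/\omega\le a$. Hence $\Omega\preceq wI$ with $w=1/(1-a)\ge1$. It follows that $\|\Omega-I\|_F\le w\sqrt{2p}$ and $\|E\|_F^2\le wq$. Now (2.6) yields

$$\begin{aligned}\rho_F(H_*,G)&\le\big(w\sqrt{2p}+\gamma wq\big)^2+2\gamma^2wq\\&\le\gamma^2w^2\big(2p+2q+2q\sqrt{2p}+q^2\big)\le\gamma^2w^2\big(a^2+a^3+a^4/4\big).\end{aligned}$$

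(c) Put $H'=H(U,U^THU)$ and $J=\operatorname{diag}[I,-I]$. Then $T^TH'T=\frac12(T^THT+JT^THTJ)$. If $G\in\mathcal G_{\eta,\gamma}$ has the triple $(X,E,D)$, let $G'$ have the triple $(X,-E,D)$. This matrix also lies in $\mathcal G_{\eta,\gamma}$, and its ideal update has the same error as that of $G$.

The factors in (2.2) satisfy $\Phi J=J\Phi'$. With the obvious notation we therefore have

$$W(H',G)-I=\tfrac12\big(W(H,G)-I\big)+\tfrac12J\big(W(H,G')-I\big)J .$$

The assertion follows from convexity of the squared norm. □

As $R_\eta\to0$, the update $H_*$ is thus minimax over $\mathcal H$ in the norm (1.2) up to a factor $1+O(\sqrt{R_\eta})$. The factor does not otherwise depend on $N$, $m$ or the data. For $\gamma=1$ the same holds against all SPD matrices. We do not claim exact optimality of $H_*$ in this norm when $R_\eta>0$. Part (c) shows, for every value of $R_\eta$, that nothing is lost by the choice $K=A^{-1}$ in (1.1).

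### 3.4 Size of the regret and choice of the parameter

The optimal regret grows at most logarithmically as the scaled symmetric part of $A$ approaches singularity. Imposing all original QNC can be much more costly, even when they can be satisfied.

**Theorem 3.3.** *Let the assumptions of Theorem 3.1 hold.*

*(a) If $\Sigma=(A+A^T)/2\succeq\sigma\operatorname{diag}[A_{11},\dots,A_{mm}]$ with $\sigma>0$, then*

$$R_\eta\le2m\ln\Big(1+\frac{\cosh\eta-1}{\sigma}\Big).$$

*(b) If $A$ is SPD, then every SPD matrix $H$ with $HY=S$ satisfies*

$$\sup_{G\in\mathcal G_\eta}\rho(H,G)\ge R_\eta/2+m\big(e^{R_\eta/(2m)}-1\big).$$

**Proof.** (a) Strong convexity gives $A_{ii}>0$, so $\Sigma$ is SPD. Let $\Gamma=(X_*+A^TZ_*A)/2$. Multiplying the block matrix in (3.3) by $[I,-A^T]$ on the left and by its transpose on the right gives $\Gamma\succeq\Sigma$. The constraints with $j=i+1$ give $(\Gamma-\Sigma)_{jj}\le(\cosh\eta-1)A_{jj}$. Hence

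$$\operatorname{Tr}\big(\Sigma^{-1}(\Gamma-\Sigma)\big)\le m(\cosh\eta-1)/\sigma .$$

Moreover $\det A\ge\det\Sigma$, because $\Sigma^{-1/2}A\Sigma^{-1/2}-I$ is skew-symmetric. By concavity of $\ln\det$,

$$R_\eta=\ln\det X_*+\ln\det(A^TZ_*A)-2\ln\det A\le2\ln\det(\Sigma^{-1}\Gamma).$$

It remains to apply the inequality of arithmetic and geometric means to the eigenvalues of $\Sigma^{-1}\Gamma$.

(b) The map $(X,Z)\mapsto(AZA,A^{-1}XA^{-1})$ preserves both $\mathcal K_\eta$ and the objective of (3.4). By uniqueness $X_*=AZ_*A$, and so $\ln\det(AZ_*)=R_\eta/2$.

From $HY=S$ we get $HU=SA^{-1}$. Thus $T^THT$ is block diagonal with leading block $A^{-1}$, while $T^TH_*T=\operatorname{diag}[Z_*,\zeta I]$. Omitting the nonnegative contribution of the trailing blocks, we obtain

$$\psi(H,H_*^{-1})\ge\operatorname{Tr}(AZ_*)-\ln\det(AZ_*)-m\ge me^{R_\eta/(2m)}-R_\eta/2-m .$$

Now use (3.7). □

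For an example, take $m=2$, $\delta=\cosh\eta-1>0$, $0<\sigma\le1$, and data with all $\tau_{ij}=0$ and

$$A=\begin{bmatrix}1&1-\sigma\\1-\sigma&1\end{bmatrix}.$$

With $v=[1,-1]^T$, the pair $X=A+\delta vv^T$, $Z=A^{-1}XA^{-1}$ lies in $\mathcal K_\eta$. For these data the conjugacy correction of [18] gives the block BFGS matrix $H(U,A^{-1})$. By (2.5), its regret at this pair is

$$2\delta/\sigma+\ln(1+2\delta/\sigma).$$

The regret of $H_*$ is at most $4\ln(1+\delta/\sigma)$ for every admissible $G$. The ratio of the two worst-case regrets is therefore unbounded as $\sigma\to0$.

If $\eta$ is not known, one can use the smallest value that the data allow.

**Theorem 3.4.** *Let $A$ be nonsingular, $N\ge2m$, and $\mathcal G_\eta\neq\emptyset$ for some $\eta$. Then there is a smallest $\eta_0\ge0$ with $\mathcal G_{\eta_0}\ne\emptyset$. The matrix $\bar H$ given by (3.5) for $\eta_0$ satisfies*

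$$\sup_{G\in\mathcal G_\eta}\rho(\bar H,G)\le4\big(e^{2R_\eta}-1\big)\qquad\text{for all }\eta\ge\eta_0 .$$

*The right side is at most $14R_\eta$ whenever $R_\eta\le1/2$.*

**Proof.** Let $\eta_0$ be the infimum of the values $\eta$ with $\mathcal G_\eta\ne\emptyset$. By Lemma 3.2, the sets $\mathcal K_\eta$ with $\eta>\eta_0$ are nonempty, compact and nested. They have a common point, which satisfies (3.3) for $\eta_0$ by continuity.

The left side of (3.2) is at least $2c_{ij}^TAc_{ij}$. Hence $2|\tau_{ij}|\le c_{ij}^TAc_{ij}\tanh(\eta/2)$ for all $\eta>\eta_0$, and all $\tau_{ij}$ vanish if $\eta_0=0$. Thus Lemma 3.2 applies at $\eta_0$ and gives $\mathcal G_{\eta_0}\ne\emptyset$.

Let $(\bar X,\bar Z)$ solve (3.4) for $\eta_0$. Let $\eta\ge\eta_0$, and let $(X,Z)$ be the pair of some $G\in\mathcal G_\eta$. Denote by $t_i$ the eigenvalues of $\bar Z^{-1}Z$, and put $d=\ln\det(XZ)\ge0$ and $h=\sum_i(t_i-1)^2/t_i$. By (2.5) and $-\ln t\le1/t-1$,

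$$\rho(\bar H,G)=d+\sum_i(t_i-1-\ln t_i)\le d+h .$$

The midpoint of the two pairs lies in $\mathcal K_\eta$. Using concavity of $\ln\det$ and $\ln\det(\bar X\bar Z)\ge0$, we get

$$2R_\eta\ge2\ln\det\frac{X+\bar X}2+2\ln\det\frac{Z+\bar Z}2\ge d+\sum_i\ln\frac{(1+t_i)^2}{4t_i}\ge d+\ln\Big(1+\frac h4\Big).$$

Hence $e^{2R_\eta}\ge(1+d)(1+h/4)\ge1+(d+h)/4$, which proves the bound. The last assertion follows from convexity of the exponential function and $8(e-1)<14$. □

If the data come from a strictly convex quadratic function, then $\eta_0=0$ and $\bar H$ is the optimal matrix of [18, Theorem 3.1]. By Theorem 3.3(b) and the example, exponential growth in $R_\eta$, for fixed $m$, cannot be avoided by any rule with this property.

### 3.5 Implementation

The following procedure computes the direction vector without forming $H_*$.

**Procedure 3.1** *(Direction vector)*

*Given:* Numbers $\zeta$, $\eta$, $f_0,\dots,f_m$, matrices $S$, $Y$, $A$, $Y^TY$ and the vector $g_m$.

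*(i):* Compute $u=S^Tg_m$ and $Y^Tg_m$.

*(ii):* Compute all $\tau_{ij}$ and $\beta_{ij}$, using $S^Tg_i=u-Ac_{im}$ for $i<m$.

*(iii):* Solve (3.4) for $Z_*$ and set $v=A^{-1}u$.

*(iv):* Return $-H_*g_m=-\zeta g_m-S\big[Z_*u-\zeta A^{-T}(Y^Tg_m-Y^TYv)\big]+Y[\zeta v]$.

Steps (i) and (iv) need $O(mN)$ operations. The cost of the other steps does not depend on $N$. Problem (3.4) is a standard determinant maximization problem [17], with $m(m+1)$ unknowns, $m(m+1)/2$ linear inequalities and one matrix inequality of order $2m$.

## 4 Method for arbitrary difference vectors

We now allow dependent steps and a singular matrix $A$. We assume instead that bounds $0<\mu<L$ on the spectrum of $G$ are known, and we minimize the worst-case regret over $\mathcal H$. Put

$$\mathcal G'=\{G\in\mathcal G_\eta:\ \mu I\preceq G\preceq LI\}.$$

Let $S$ have rank $p\ge1$, and let the columns of $\hat S$ form a basis of its range. All notions of Section 2 are now used with $\hat S$ and $p$ in place of $S$ and $m$. Let the $n\le2m$ columns of $Q$ form an orthonormal basis of the range of $[S,Y]$, and put $B=Q^T\hat S$. Denote by $\mathcal K'$ the set of pairs $(P,K)$ of symmetric $n\times n$ matrices with

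$$\begin{bmatrix}P&I\\I&K\end{bmatrix}\succeq0,\qquad P+\mu LK\preceq(\mu+L)I,\tag{4.1}$$

$$c_{ij}^T\big(S^TQPQ^TS+Y^TQKQ^TY\big)c_{ij}\le\beta_{ij},\qquad0\le i<j\le m.\tag{4.2}$$

This is a convex compact set of pairs of SPD matrices.

**Lemma 4.1.** *If $N\ge4m$ and $\mathcal G'\ne\emptyset$, then $\mathcal K'=\{(Q^TGQ,\,Q^TG^{-1}Q):\ G\in\mathcal G'\}$.*

**Proof.** Every $G\in\mathcal G'$ satisfies $\left[\begin{smallmatrix}G&I\\I&G^{-1}\end{smallmatrix}\right]\succeq0$ and $G+\mu LG^{-1}\preceq(\mu+L)I$. This gives (4.1), and Lemma 3.1 gives (4.2).

Conversely, let $(P,K)\in\mathcal K'$. Put

$$\Lambda=K^{-1}\preceq P,\qquad F=\big(\Lambda^{1/2}(P-\Lambda)\Lambda^{1/2}\big)^{1/2},\qquad \nu=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2 .$$

Multiplying the second inequality in (4.1) by $\Lambda^{1/2}$ on both sides gives $(\Lambda-\nu I)^2+F^2\preceq r^2I$.

We use Krein's extension theorem, see [5]: if $\Lambda_0$ is symmetric and $\Lambda_0^2+F^TF\preceq r^2I$, then $\left[\begin{smallmatrix}\Lambda_0&F^T\\F&\Theta_0\end{smallmatrix}\right]$ has spectral norm at most $r$ for some symmetric $\Theta_0$. With $\Lambda_0=\Lambda-\nu I$, it yields a symmetric matrix

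$$\begin{bmatrix}\Lambda&F\\F&\Theta\end{bmatrix}=\Psi\Psi^T,\qquad\Psi=\begin{bmatrix}\Lambda^{1/2}&0\\F\Lambda^{-1/2}&(\Theta-F\Lambda^{-1}F)^{1/2}\end{bmatrix},$$

with spectrum in $[\mu,L]$. The matrix $\Psi^T\Psi$ has the same spectrum. Its leading block is $\Lambda+\Lambda^{-1/2}F^2\Lambda^{-1/2}=P$, and the leading block of its inverse is $\Lambda^{-1}=K$.

Complete the columns of $Q$ to an orthonormal basis of $\mathcal R^N$. Since $N\ge2n$, we can define $G$ as $\operatorname{diag}[\Psi^T\Psi,\mu I]$ in this basis. By (4.2) and Lemma 3.1, $G\in\mathcal G'$. □

Let $(P_*,K_*)$ be any solution of

$$R'=\max\{\ln\det(B^TPB)-\ln\det(B^TK^{-1}B):\ (P,K)\in\mathcal K'\}.\tag{4.3}$$

Put $M_*=(B^TK_*^{-1}B)^{-1}$ and $U_*=QK_*^{-1}BM_*$. Then $\hat S^TU_*=I$, and the columns of $U_*$ are combinations of the stored vectors. Thus $H(U_*,M_*)$ is again a limited-memory matrix.

**Theorem 4.1.** *Let $S\neq0$, $N\ge4m$ and $\mathcal G'\ne\emptyset$. Then*

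$$\min_{H\in\mathcal H}\ \sup_{G\in\mathcal G'}\rho(H,G)=\sup_{G\in\mathcal G'}\rho\big(H(U_*,M_*),G\big)=R'\le p\ln\frac{(L+\mu)^2}{4\mu L}.$$

*If $\eta=0$, then $R'=0$ and $H(U_*,M_*)=H_G$ for all $G\in\mathcal G'$.*

**Proof.** Put $\hat X=B^TP_*B$, so that $R'=\ln\det(\hat XM_*)$. For $G\in\mathcal G'$ let $X=\hat S^TG\hat S$ and $Z=U_*^TG^{-1}U_*$. At $(P_*,K_*)$, the derivative of the objective of (4.3) along the segment to $(Q^TGQ,Q^TG^{-1}Q)\in\mathcal K'$ equals

$$\operatorname{Tr}(\hat X^{-1}X)+\operatorname{Tr}(M_*^{-1}Z)-2p,$$

and it is nonpositive. The calculation (3.9), with $\hat X,M_*,p$ in place of $X_*,Z_*,m$, now gives $\rho(H(U_*,M_*),G)\le R'$.

For the lower bound, let $G_+\in\mathcal G'$ realize $(P_*,K_*)$ according to Lemma 4.1. Put $G_-=JG_+J$ with $J=2QQ^T-I$. This matrix has the same spectrum and the same pair as $G_+$, so $G_-\in\mathcal G'$ by Lemma 3.1. The matrix $\bar K=\frac12(G_+^{-1}+G_-^{-1})$ commutes with $QQ^T$. Hence

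$$\hat S^T\bar K^{-1}\hat S=B^TK_*^{-1}B=M_*^{-1}.$$

Let $H=H(U,M)$ be any element of $\mathcal H$. The Gram matrix of $[\bar K^{-1/2}\hat S,\ \bar K^{1/2}U]$ is positive semidefinite, and its off-diagonal block is $I$. Therefore $U^T\bar KU\succeq M_*$. By (2.5) and $t-1\ge\ln t$,

$$\tfrac12\big(\rho(H,G_+)+\rho(H,G_-)\big)\ge\operatorname{Tr}(M^{-1}M_*)+\ln\det(M\hat X)-p\ge\ln\det(M_*\hat X)=R'.$$

This proves both equalities.

By (4.1) and the inequality of arithmetic and geometric means,

$$P_*\preceq(\mu+L)I-\mu LK_*\preceq\frac{(L+\mu)^2}{4\mu L}K_*^{-1},$$

which gives the bound on $R'$. If $\eta=0$, all $G\in\mathcal G'$ satisfy $GS=Y$ and so have the same ideal update. The minimax value is then zero, and the last assertion follows from Corollary 2.1. □

Thus spectral bounds keep the optimal regret bounded however close the steps are to linear dependence. When $A$ is nonsingular we also have $R'\le R_\eta$, because $H_*\in\mathcal H$ and $\mathcal G'\subset\mathcal G_\eta$.

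## References

[1] E. Berglund, J. Zhang, M. Johansson: *Soft quasi-Newton: Guaranteed positive definiteness by relaxing the secant constraint*, arXiv:2403.02448.

[2] M.C. Biggs: *Minimization algorithms making use of non-quadratic properties of the objective function*, J. Inst. Math. Appl. 8 (1971) 315-327.

[3] R.H. Byrd, J. Nocedal: *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. 26 (1989) 727-739.

[4] R.H. Byrd, J. Nocedal, R.B. Schnabel: *Representations of quasi-Newton matrices and their use in limited memory methods*, Math. Programming 63 (1994) 129-156.

[5] C. Davis, W.M. Kahan, H.F. Weinberger: *Norm-preserving dilations and their applications to optimal error bounds*, SIAM J. Numer. Anal. 19 (1982) 445-469.

[6] R. Fletcher: *A new variational result for quasi-Newton formulae*, SIAM J. Optim. 1 (1991) 18-21.

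[7] W. Gao, D. Goldfarb: *Block BFGS methods*, arXiv:1609.00318.

[8] F.V. Gubarev: *A multi-secant limited-memory BFGS method*, Optimization Online, 2026.

[9] Z.-Y. Ji: *Improving quasi-Newton methods via image and projection operators*, arXiv:2508.10211.

[10] J. Kiefer, J. Wolfowitz: *The equivalence of two extremum problems*, Canad. J. Math. 12 (1960) 363-366.

[11] J. Kumada, N. Marumo, A. Takeda: *Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence*, arXiv:2612.45875.

[12] M. Lee, Y. Sun: *Advancing multi-secant quasi-Newton methods for general convex functions*, arXiv:2504.07330.

[13] C.A. Micchelli, T.J. Rivlin: *A survey of optimal recovery*, in: Optimal Estimation in Approximation Theory, Plenum Press, New York, 1977, 1-54.

[14] R.B. Schnabel: *Quasi-Newton methods using multiple secant equations*, Report CU-CS-247-83, University of Colorado, Boulder, 1983.

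[15] D. Scieur, L. Liu, T. Pumir, N. Boumal: *Generalization of quasi-Newton methods: Application to robust symmetric multisecant updates*, arXiv:2011.03358.

[16] A.B. Taylor, J.M. Hendrickx, F. Glineur: *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Programming 161 (2017) 307-345.

[17] L. Vandenberghe, S. Boyd, S.-P. Wu: *Determinant maximization with linear matrix inequality constraints*, SIAM J. Matrix Anal. Appl. 19 (1998) 499-533.

[18] J. Vlček, L. Lukšan: *Modifications of the limited-memory BNS method for better satisfaction of previous quasi-Newton conditions*, Report V-1127, Prague, ICS AS CR, 2011.

[19] J. Vlček, L. Lukšan: *Properties of the block BFGS update and its application to the limited-memory block BNS method for unconstrained minimization*, Numer. Algorithms 80 (2019) 957-987.

[20] J. Vlček, L. Lukšan: *Two limited-memory optimization methods with minimum violation of the previous quasi-Newton equations*, Report V-1280, Prague, ICS AS CR, 2020.
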